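\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Second Order Properties of Thinned Counts\\ in Countable Birth--Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jumps of a birth--death process are counted after independent, state-dependent thinning. Daley, Nazarathy and Wang found the asymptotic index of dispersion of this count on a finite state space, and conjectured that their formula extends to a countable one under suitable regularity conditions. We prove the formula for every positive recurrent process with a finite counting rate, started from a fixed state or in equilibrium. No further condition is needed, and both sides may be infinite. We also characterize the other initial distributions for which it holds. In equilibrium we extend the formula to the Laplace transform of the whole variance curve, and this gives the variance at every time within a factor $1\pm1/(2\e)$. Finally we obtain a modified formula for a class of null recurrent and transient processes with asymptotically equal birth and death rates. Applications include a family of BRAVO constants that fills the interval $(2/3,1)$, and the BRAVO constant of many-server Markovian queues with reneging.
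\end{abstract}

\section{Introduction}

The output of a queue can be less variable when arrivals and service capacity are in balance. This effect is known as BRAVO (Balancing Reduces Asymptotic Variance of Outputs). If some customers renege, then only part of the downward jumps of the queue are outputs. This leads to the following model of Daley, Nazarathy and Wang \cite{DNW}.

Let $Q$ be an irreducible, non-explosive birth--death (BD) process on $\JJ=\{0,\ldots,J\}$, or on $\JJ=\{0,1,\ldots\}$, in which case we write $J=\infty$. Given the path of $Q$, its jumps are retained independently: a birth from state $i$ with probability $q_i^+$, and a death from state $i$ with probability $q_i^-$. Let $N(t)=N_q(0,t]$ be the number of retained jumps in $(0,t]$. For an initial distribution $\nu$, put
\begin{equation}
\D_\nu(t):=\frac{\var_\nu N(t)}{\E_\nu N(t)},
\end{equation}
with the variance and the ratio both read as $\infty$ if $\E_\nu N(t)^2=\infty$. The limit of $\D_\nu(t)$ as $t\to\infty$ is the asymptotic index of dispersion.

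For $J<\infty$, Theorem 1 of \cite{DNW} expresses this limit as an explicit sum over the states. It generalizes the formula of Nazarathy and Weiss \cite{NW} for unthinned deaths. For $J=\infty$, the authors of \cite{DNW} conjecture that the corresponding series is correct under regularity conditions, and ask for the exact conditions. Their proof needs regeneration cycles with a finite second moment, which is not available in general (Example \ref{ex:heavy}). Nor can one simply let $J\to\infty$ in their formula (Example \ref{ex:trunc}).

Theorem \ref{thm:main} settles the conjecture. For a positive recurrent process with a finite counting rate, started from a fixed state or in equilibrium, the series always gives the limit. It is finite exactly when $N$ obeys a central limit theorem on the scale $\sqrt t$. The theorem also gives a necessary and sufficient condition on a general initial distribution.

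We then go beyond the conjecture in two directions. Theorem \ref{thm:curve} shows that, in equilibrium, the series is the value at zero of an explicit Laplace transform, which controls $\D_\pi(t)$ at every $t$. Here even the case $J<\infty$ adds to \cite{DNW}. Theorem \ref{thm:crit} treats a class of critical processes that have no stationary distribution. It contains the constant $2(1-2/\pi)$, found for the balanced M/M/1 queue by Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW}, as one member of a continuous family. Example \ref{ex:reneg} carries out the many-server analysis with reneging that is proposed in \cite{DNW}. The case without reneging is due to Daley, van Leeuwaarden and Nazarathy \cite{DLN}.

Several ingredients are known. Variance formulas for time integrals of BD processes appear in Whitt \cite{Whitt}. Martingale approximation for reversible processes goes back to Kipnis and Varadhan \cite{KV}; see \cite{Ch} for a class of BD chains and \cite{DPU} for spectral descriptions of variance growth. Necessary conditions for central limit theorems are given by Glynn and Whitt \cite{GW} for cumulative processes. Brown, Rosenthal and Zhou \cite{BRZ} recently characterized the central limit theorem for state functionals of stationary discrete-time chains, and deduced convergence of the variance for reversible chains and square integrable functionals. The central limit statements below are explicit counterparts of these results. Our main concern is the variance itself, for jump counts whose intensity need not be square integrable, and for general initial distributions. For finite chains, the linear asymptote of the variance curve is studied in \cite{HKNT}, and the lower bound $1/2$ for the asymptotic index of a reversible chain is in \cite{PC}. We also use the BD polynomials of Karlin and McGregor \cite{KM}, and a Bessel limit of the kind introduced by Lamperti \cite{Lam}.

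Section \ref{sec:main} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:ex} gives examples.

\section{Setup and Main Results}\label{sec:main}

The birth and death rates are $\lambda_i$ and $\mu_i$. We set $\mu_0=q_0^-=0$, and $\lambda_J=q_J^+=0$ if $J<\infty$. All other rates are positive, and at least one $q_i^\pm$ is positive. Let $\pi_i=\pi_0\prod_{k=1}^i\lambda_{k-1}/\mu_k$, and write
\[
c_k:=\pi_k\lambda_k=\pi_{k+1}\mu_{k+1},\qquad
f_i:=\lambda_iq_i^++\mu_iq_i^-,\qquad
b_k:=q_k^+-q_{k+1}^-.
\]
Except in Theorem \ref{thm:crit} and its applications, $Q$ is positive recurrent and $\sum_i\pi_i=1$. For $J=\infty$, recurrence means that $\sum_k1/c_k=\infty$. Given that $\pi$ is summable, this is the same as non-explosion. The counting rate is
\[
\lb:=\sum_{i\in\JJ}\pi_if_i=\sum_{k<J}c_k(q_k^++q_{k+1}^-)\in(0,\infty].
\]
When $\lb<\infty$, define as in \cite{DNW}
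\[
P_k:=\sum_{i\le k}\pi_i,\qquad \Lambda_k:=\frac1{\lb}\sum_{i\le k}\pi_if_i,
\]
and
\begin{equation}\label{eq:DJ}
\D_J:=1+2\sum_{k<J}R_k,\qquad
R_k:=(P_k-\Lambda_k)\bigg(\frac{\lb(P_k-\Lambda_k)}{\pi_k\lambda_k}+q_k^+-q_{k+1}^-\bigg).
\end{equation}
It is convenient to put
\begin{equation}\label{eq:dk}
d_k:=\frac1{c_k}\sum_{i\le k}\pi_i(\lb-f_i),\qquad k<J,
\end{equation}
so that $\lb R_k=c_kd_k(d_k+b_k)\ge-c_kb_k^2/4$. Since $\sum_kc_kb_k^2\le\lb$, the quantity $\D_J$ is well defined in $[\frac12,\infty]$. It is finite if and only if $\sum_kc_kd_k^2<\infty$, that is,
\begin{equation}\label{eq:crit}
\sum_{k<J}\frac{(P_k-\Lambda_k)^2}{\pi_k\lambda_k}<\infty .
\end{equation}
Finally let $W(t):=N(t)-\lb t$ and $\tau:=\inf\{t\ge0:Q(t)=0\}$.

\begin{theorem}\label{thm:main}
Let $J\le\infty$, let $Q$ be positive recurrent, and let $\nu$ be any initial distribution.
\begin{enumerate}[(i)]
\item Suppose that $\lb<\infty$ and \eqref{eq:crit} holds. Then $\liminf_{t\to\infty}\D_\nu(t)\ge\D_J$, and
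\begin{equation}\label{eq:init}
\lim_{t\to\infty}\D_\nu(t)=\D_J
\quad\text{if and only if}\quad
\E_\nu\big[W(t\wedge\tau)^2\big]=o(t).
\end{equation}
Both statements in \eqref{eq:init} hold whenever $\sup_i\nu_i/\pi_i<\infty$, and in particular for a fixed initial state and for $\nu=\pi$. For every $\nu$, the process $W(t\,\cdot)/\sqrt t$ converges weakly to a Brownian motion with variance parameter $\lb\D_J$.
\item Suppose that $\lb<\infty$ and \eqref{eq:crit} fails. Then $\D_\nu(t)\to\infty=\D_J$. Moreover, for every $A>0$,
\begin{equation}\label{eq:spread}
\sup_{y\in\mathbb R}\PP_\nu\big(|N(t)-y|\le A\sqrt t\,\big)\to0 .
\end{equation}
\item Suppose that $\lb=\infty$. Then $\D_\nu(t)\to\infty$.
\end{enumerate}
\end{theorem}

For $J<\infty$, every $\nu$ has $\sup_i\nu_i/\pi_i<\infty$, so part (i) contains Theorem 1 of \cite{DNW}. For $J=\infty$, parts (i) and (ii) prove their conjecture. The condition on $\nu$ in \eqref{eq:init} can fail even for the M/M/1 queue (Example \ref{ex:init}).

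\subsection*{The Variance Curve}

The counting intensity of the time-reversed process is
\[
f_i^*:=\lambda_iq_{i+1}^-+\mu_iq_{i-1}^+,
\]
where terms with a zero rate are omitted. It also satisfies $\sum_i\pi_if_i^*=\lb$. For $\theta\ge0$, define $\phi_k=\phi_k(\theta)$ by
\begin{equation}\label{eq:phi}
\phi_0=1,\qquad \phi_{k+1}=\phi_k+\frac{\theta P_k(\theta)}{c_k}\quad(k<J),
\qquad\text{where}\quad P_k(\theta):=\sum_{i\le k}\pi_i\phi_i .
\end{equation}
These are the BD polynomials evaluated at $-\theta$. Put
\[
\Lambda_k(\theta):=\frac1\lb\sum_{i\le k}\pi_i\phi_if_i,\qquad
\Lambda_k^*(\theta):=\frac1\lb\sum_{i\le k}\pi_i\phi_if_i^*,\qquad
w_k:=\frac1{\phi_k\big(c_k\phi_k+\theta P_k(\theta)\big)},
\]
and, for $\theta>0$,
\begin{equation}\label{eq:Dhat}
\widehat\D(\theta):=1+2\lb\sum_{k\in\JJ}w_k\big(P_k(\theta)-\Lambda_k(\theta)\big)\big(P_k(\theta)-\Lambda_k^*(\theta)\big).
\end{equation}
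Partial balance gives
\begin{equation}\label{eq:star}
\sum_{i\le k}\pi_i(\lb-f_i^*)=c_k(d_k+b_k),\qquad k<J.
\end{equation}
Hence, for $k<J$, the $k$th term of \eqref{eq:Dhat} reduces to $2R_k$ at $\theta=0$.

\begin{theorem}\label{thm:curve}
Let $J\le\infty$ and let $Q$ be positive recurrent and stationary, with $\lb<\infty$. For every $\theta>0$, the series \eqref{eq:Dhat} defines a value in $[\frac12,\infty]$, and
\begin{equation}\label{eq:laplace}
\theta^2\int_0^\infty\e^{-\theta t}\var_\pi N(t)\,\dd t=\lb\,\widehat\D(\theta).
\end{equation}
For every $t>0$ we have $\D_\pi(t)\ge\frac12$ and
\begin{equation}\label{eq:twosided}
\Big(1-\frac1{2\e}\Big)\widehat\D(2/t)\ \le\ \D_\pi(t)\ \le\ \Big(1+\frac1{2\e}\Big)\widehat\D(2/t).
\end{equation}
\end{theorem}

The constant $1/(2\e)<0.19$ does not depend on the rates, the thinning or $t$. Thus \eqref{eq:twosided} also gives the order of growth of the variance when $\D_J=\infty$.

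\subsection*{The Critical Case}

Now let $J=\infty$, and assume that as $k\to\infty$,
\begin{equation}\label{eq:lamperti}
\lambda_k\to\lambda\in(0,\infty),\qquad k(\lambda_k-\mu_k)\to\lambda(\delta-1),\qquad q_k^\pm\to q^\pm,
\end{equation}
where $\delta>0$ and $q^++q^->0$. Then $\pi_k=k^{\delta-1+o(1)}$, so $Q$ is null recurrent or transient. In this setting we put $\lb:=\lambda(q^++q^-)$. We keep the definition \eqref{eq:dk}, which does not depend on the choice of $\pi_0$.

Write $a=\delta/2$, let $(x)_n$ denote the rising factorial, and set
\begin{equation}\label{eq:omega}
\omega_n:=\frac{\Gamma(a+\frac12)^2}{\Gamma(a)^2}\,\frac{\big((\frac12)_{n-1}\big)^2}{(n-1)!\,(a)_n},\qquad n\ge1.
\end{equation}
Gauss's evaluation of ${}_2F_1(\frac12,\frac12;a+1;1)$ shows that $\sum_n\omega_n=1$. Define
\begin{equation}\label{eq:kappa}
\kappa_1:=\sum_{n\ge1}\frac{(2n-1)^2}{2n(2n+1)}\,\omega_n,\qquad
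\kappa_2:=\sum_{n\ge1}\frac{2n-1}{2n+1}\,\omega_n .
\end{equation}

\begin{theorem}\label{thm:crit}
Assume \eqref{eq:lamperti}, with $\delta>0$ and $q^++q^->0$, and suppose that $d_k\to d\in\mathbb R$. Then for every fixed initial state $x$,
\begin{equation}\label{eq:Dcrit}
\lim_{t\to\infty}\D_x(t)=1+\frac{2d\,\big(\kappa_1d+\kappa_2(q^+-q^-)\big)}{q^++q^-}.
\end{equation}
For $\delta=1$ we have $\kappa_1=1-2/\pi$ and $\kappa_2=1/2$.
\end{theorem}

So the factor $d_k(d_k+b_k)$ in \eqref{eq:DJ} survives in the critical case, with its two terms weighted by $\kappa_1$ and $\kappa_2$.

\subsection*{A Special Case}

\begin{corollary}\label{cor:family}
Suppose that $\lambda_k\equiv\lambda$, that $k(\lambda-\mu_k)\to\lambda(\delta-1)$ with $\delta>0$, and that all deaths and no births are counted. Then for every fixed initial state $x$,
\[
\lim_{t\to\infty}\D_x(t)=\B(\delta):=1-\sum_{n\ge1}\frac{2n-1}{n(2n+1)}\,\omega_n .
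\]
The function $\B$ is continuous and strictly decreasing, with $\B(0+)=1$, $\B(1)=2(1-2/\pi)$ and $\B(\infty)=2/3$.
\end{corollary}

\begin{proof}
Here $\sum_{i\le k}\pi_i(\lambda-\mu_i)=c_k$, so $d_k\equiv1$, and \eqref{eq:Dcrit} equals $1+2(\kappa_1-\kappa_2)=\B(\delta)$. The coefficients $(2n-1)/(n(2n+1))$ decrease strictly from $1/3$ to $0$. The ratio $\omega_{n+1}/\omega_n=(n-\frac12)^2/(n(n+a))$ decreases strictly in $a$. Hence the distribution $\{\omega_n\}$ decreases strictly in the likelihood ratio order, and $\B$ decreases strictly. Continuity follows from Scheff\'e's lemma. Finally, each $\omega_n\to0$ as $a\to0$, and $\omega_1\to1$ as $a\to\infty$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

We first introduce two martingales. One bounds the variance from below for every initial distribution, and the other gives the matching asymptotics. We then treat the divergent cases of Theorem \ref{thm:main}. An explicit resolvent leads to Theorem \ref{thm:curve}, and a diffusion limit leads to Theorem \ref{thm:crit}.

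Write $\nabla^\pm v(i)=v(i\pm1)-v(i)$, and let $Lv(i)=\lambda_i\nabla^+v(i)+\mu_i\nabla^-v(i)$ be the generator. Partial balance gives
\begin{equation}\label{eq:sum}
\sum_{i\le k}\pi_iLv(i)=c_k\nabla^+v(k).
\end{equation}
Let $p_t(i,j)$ be the transition function, $T_t$ the semigroup, and $\langle u,v\rangle=\sum_i\pi_iu(i)v(i)$.

In the positive recurrent case we use three standard facts.
\begin{itemize}
\item By the ergodic theorem, $N(t)/t\to\lb$ almost surely.
\item Two copies of $(Q,N)$ with different initial distributions can be coupled so that their jumps and retention decisions agree after an almost surely finite time. The difference of their counts is then almost surely bounded.
\item If $\nu\le C\pi$, then $\PP_\nu\le C\,\PP_\pi$. By dominated convergence, $\E_\nu g(Q(t))\to\langle g,1\rangle$ for every $g\in L^1(\pi)$.
\end{itemize}

\subsection*{Two Martingales}

Let $I_i^\pm$ be Bernoulli variables with means $q_i^\pm$. The squared jumps of $N+v(Q)$ accumulate in state $i$ at the mean rate
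\[
\A v(i):=\lambda_i\,\E\big(I_i^++\nabla^+v(i)\big)^2+\mu_i\,\E\big(I_i^-+\nabla^-v(i)\big)^2 .
\]
Put $m_r(i):=\E_iN(r)=\int_0^rT_uf(i)\,\dd u$.

\begin{lemma}\label{lem:doob}
If $\E_\nu N(t)^2<\infty$, then $m_r(i)<\infty$ for all $r<t$ and all $i$, and
\begin{gather}
T_rf=f+Lm_r\qquad(r<t),\label{eq:back}\\
\var_\nu N(t)=\var_\nu m_t(Q(0))+\int_0^t\sum_i\PP_\nu(Q(u)=i)\,\A m_{t-u}(i)\,\dd u .\label{eq:doob}
\end{gather}
\end{lemma}

\begin{proof}
Finiteness follows from $\E_\nu N(t)\ge\PP_\nu(Q(t-r)=i)\,m_r(i)$ and irreducibility. To obtain \eqref{eq:back}, multiply the integrated backward equation for $p_r(i,j)$ by $f_j$ and sum over $j$. The process $Z(u)=N(u)+m_{t-u}(Q(u))$, $0\le u\le t$, is the conditional expectation of $N(t)$ given the history up to time $u$. So it is a square integrable martingale. Each $m_r(i)$ is continuous and monotone in $r$, and $Q$ does not explode, so $Z$ has paths of finite variation. Therefore $\E(Z(t)-Z(0))^2$ is the expected sum of the squared jumps of $Z$, which is the integral in \eqref{eq:doob}.
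\end{proof}

When $\lb<\infty$, define $h$ by $h(0)=0$ and $\nabla^+h(k)=d_k$. By \eqref{eq:sum}, $Lh=\lb-f$. Hence
\begin{equation}\label{eq:M}
M(t):=W(t)+h(Q(t))-h(Q(0))
\end{equation}
is a local martingale, with predictable quadratic variation $\int_0^t\A h(Q(u))\,\dd u$. Grouping the nonnegative contributions by the edges $\{k,k+1\}$ gives
\begin{equation}\label{eq:sigma}
\sigma^2:=\sum_i\pi_i\A h(i)=\sum_{k<J}c_k\big(q_k^++q_{k+1}^-+2d_k(d_k+b_k)\big)=\lb\,\D_J\in(0,\infty].
\end{equation}

The function $h$ need not lie in $L^2(\pi)$. The next lemma controls the remainder in \eqref{eq:M} through the energy $\En(v):=\sum_{k<J}c_k(\nabla^+v(k))^2$ alone.

\begin{lemma}\label{lem:energy}
Let $Q$ be positive recurrent and $\En(v)<\infty$. Then $\E_\pi\big(v(Q(t))-v(Q(0))\big)^2$ is at most $2t\,\En(v)$, and is $o(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The function $v_n(i)=v(i\wedge n)$ is a constant plus a function of finite support. So it lies in the domain of the self-adjoint generator on $L^2(\pi)$. The spectral theorem gives
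\[
\E_\pi\big(v_n(Q(t))-v_n(Q(0))\big)^2=2\langle v_n,v_n-T_tv_n\rangle\le2t\langle v_n,-Lv_n\rangle\le2t\,\En(v).
\]
Fatou's lemma yields the first claim. For the second, write $v=v_n+(v-v_n)$, and note that $v_n$ is bounded and $\En(v-v_n)\to0$.
\end{proof}

\subsection*{A Lower Bound for Every Initial Distribution}

Let $\lb<\infty$. Then $m_r(i)\le\lb r/\pi_i$, so \eqref{eq:back} holds for all $r$. By \eqref{eq:sum}, as $r\to\infty$,
\[
c_k\nabla^+m_r(k)=\sum_{i\le k}\pi_i\big(T_rf(i)-f_i\big)\longrightarrow c_kd_k .
\]
Thus $\A m_r(i)\to\A h(i)$ for each $i$. Substituting $u=ty$ in \eqref{eq:doob} and applying Fatou's lemma, we get
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}t^{-1}\var_\nu N(t)\ge\sigma^2 .
\end{equation}

Next we compare $\E_\nu N(t)$ with $\lb t$. Suppose that $\D_\nu(t)$ is bounded along a sequence $t\to\infty$. Since $\E_\nu N(t)\to\infty$, Chebyshev's inequality gives $N(t)/\E_\nu N(t)\to1$ in probability along it. If instead $t^{-1}\var_\nu N(t)$ is bounded, then $(N(t)-\E_\nu N(t))/t\to0$ in probability. In either case the ergodic theorem forces $\E_\nu N(t)/t\to\lb$ along the sequence. Consequently,
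\begin{equation}\label{eq:same}
\D_\nu(t)\ \text{ and }\ \frac{\var_\nu N(t)}{\lb t}\ \text{ have the same limit points in }[0,\infty].
\end{equation}
With \eqref{eq:lower}, this gives $\liminf\D_\nu(t)\ge\D_J$, whether or not $\D_J$ is finite.

\subsection*{The Convergent Case}

Assume \eqref{eq:crit}, so that $\En(h)<\infty$ and $\sigma^2<\infty$. First let $\nu\le C\pi$. Then $M$ is a square integrable martingale, and
\[
\E_\nu M(t)^2=\int_0^t\E_\nu\A h(Q(u))\,\dd u\sim\sigma^2t .
\]
By Lemma \ref{lem:energy}, $\E_\nu(W(t)-M(t))^2=o(t)$. Hence
\begin{equation}\label{eq:moments}
\E_\nu W(t)=o(\sqrt t),\qquad \E_\nu W(t)^2\sim\sigma^2t,\qquad \sup_{t>0}t^{-1}\E_\nu W(t)^2<\infty .
\end{equation}
This proves that $\D_\nu(t)\to\D_J$ for such $\nu$.

Now let $\nu$ be arbitrary. Split $W(t)=W_1+W_2$, where $W_1=W(t\wedge\tau)$. Given the history $\mathcal F_\tau$, the variable $W_2$ is distributed as $W((t-\tau)^+)$ for a process started at $0$. By \eqref{eq:moments} for that process and dominated convergence, $\E_\nu W_2^2\sim\sigma^2t$. Also
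\[
\big|\E_\nu[W_2\mid\mathcal F_\tau]\big|\le\sup_{r\le t}|\E_0W(r)|=o(\sqrt t).
\]
If $W_1$ has an infinite second moment, then so does $W(t)$. Otherwise put $x_t^2=t^{-1}\var_\nu W_1$. Since $W_1$ is $\mathcal F_\tau$-measurable, $|\cov_\nu(W_1,W_2)|\le o(t)\,x_t$, and so
\[
t^{-1}\var_\nu N(t)=\sigma^2+x_t^2+o(1)\,x_t+o(1).
\]
The left side tends to $\sigma^2$ if and only if $x_t\to0$. As $W_1\to W(\tau)$ almost surely, the medians of $W_1$ stay bounded. The mean is within one standard deviation of a median, so $x_t\to0$ is equivalent to $\E_\nu W_1^2=o(t)$. Together with \eqref{eq:same}, this proves \eqref{eq:init}.

For the weak convergence we may take $Q(0)=0$, by coupling. The ergodic theorem gives $t^{-1}\int_0^t\A h(Q(u))\,\dd u\to\sigma^2$. In equilibrium, the squared jumps of $M$ that exceed $\varepsilon t$ accumulate at a mean rate that tends to $0$ as $t\to\infty$, because $\sigma^2<\infty$. Since $\PP_0\le\PP_\pi/\pi_0$, it follows that $\E_0\sup_{u\le t}(M(u)-M(u-))^2=o(t)$. The martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} therefore applies to $M(t\,\cdot)/\sqrt t$.

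It remains to show that $\sup_{u\le t}h(Q(u))^2/t\to0$ in probability. This is trivial for $J<\infty$. For $J=\infty$, let $S(y)=\sum_{k<y}1/c_k$, which tends to infinity. For $i>n$, the Cauchy--Schwarz inequality gives
\[
\big(h(i)-h(n)\big)^2\le S(i)\sum_{k\ge n}c_kd_k^2 .
\]
Hence $\max_{i\le y}h(i)^2=o(S(y))$. By \eqref{eq:sum}, $LS=\mathbf 1_{\{0\}}/\pi_0$. Optional stopping then gives
\[
\PP_0\Big(\max_{u\le t}Q(u)\ge y\Big)\le\frac{t}{\pi_0S(y)} .
\]
So $S(\max_{u\le t}Q(u))/t$ is tight, and the claim follows. This proves Theorem \ref{thm:main}(i).

\subsection*{The Divergent Cases}

For part (ii), only \eqref{eq:spread} is left. Fix $K\ge1$, and put $\sigma_K^2=\sum_{i<K}\pi_i\A h(i)$. By \eqref{eq:sigma}, $\sigma_K\to\infty$ as $K\to\infty$. By coupling, and at the cost of increasing $A$ by $1$, we may assume that $Q(0)=K$.

A lower excursion begins just after a jump from $K$ to $K-1$, and ends with the next jump to $K$. Let $\xi_j$ be the duration of the $j$th lower excursion, and $\zeta_j$ the increment of $W$ over it. The pairs $(\xi_j,\zeta_j)$ are i.i.d. They have finite variances, since the excursions take place in a finite set. They are independent of the $\sigma$-field $\mathcal H$ generated by all the remaining pieces of the path and their retention decisions. Lower excursions occur at rate $c_{K-1}$, so each spends a mean time $\pi_i/c_{K-1}$ in state $i<K$. The increment of $M$ over an excursion is $\zeta_j+d_{K-1}$. Therefore
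\[
\var\zeta_j=\sigma_K^2/c_{K-1}.
\]

Let $u_n$ be the total time spent in $\{K,K+1,\ldots\}$ before the $n$th lower excursion. That excursion ends at time $U_n=u_n+\xi_1+\cdots+\xi_n$. The sequence $u_n+n\E\xi_1$ is an $\mathcal H$-measurable renewal sequence, with mean increment $1/c_{K-1}$. Let $n(t)$ be the first index at which it exceeds $t$. Then $n(t)/t\to c_{K-1}$, and the overshoot is tight. Since $n(t)$ is independent of the $\xi_j$, the family $(U_{n(t)}-t)/\sqrt t$ is tight as $t\to\infty$.

For each $C>0$, we have
\[
t^{-1/2}\sup_{|u-t|\le C\sqrt t}|W(u)-W(t)|\to0\quad\text{in probability}.
\]
Under $\PP_\pi$ this follows from stationarity and $W(u)/u\to0$, and it passes to $\PP_K\le\PP_\pi/\pi_K$. Thus $(W(U_{n(t)})-W(t))/\sqrt t\to0$ in probability.

Given $\mathcal H$, the variable $W(U_{n(t)})$ is a constant plus $\zeta_1+\cdots+\zeta_{n(t)}$. The classical central limit theorem, which holds uniformly over intervals, shows that the upper limit of the left side of \eqref{eq:spread} is at most $(A+2)/\sigma_K$. Letting $K\to\infty$ proves part (ii).

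For part (iii), fix $x$ with $\nu_x>0$, and consider $t\ge1$ with $\E_\nu N(t)^2<\infty$. Write $\overline m=\E_\nu N(t)$. By the Cauchy--Schwarz inequality and \eqref{eq:back},
\[
(\lambda_x+\mu_x)\,\A m_r(x)\ge\big(f_x+Lm_r(x)\big)^2=\big(T_rf(x)\big)^2 .
\]
Reversibility gives $p_u(x,x)=\pi_x\sum_jp_{u/2}(x,j)^2/\pi_j\ge\pi_x$. Keep only the state $x$ in \eqref{eq:doob}, and use $\int_0^t(T_rf(x))^2\,\dd r\ge m_t(x)^2/t$. This yields
\[
\var_\nu N(t)\ge\nu_x\bigg(\big(m_t(x)-\overline m\big)^2+\frac{\pi_x\,m_t(x)^2}{(\lambda_x+\mu_x)\,t}\bigg)\ge\frac{C\,\overline m^{\,2}}{t},
\]
where $C>0$ does not depend on $t$. Thus $\D_\nu(t)\ge C\,\overline m/t$. This tends to infinity by Fatou's lemma, since $N(t)/t\to\infty$. The proof of Theorem \ref{thm:main} is complete. \qed

\subsection*{An Explicit Resolvent and the Variance Curve}

Let $G_\theta=\int_0^\infty\e^{-\theta t}T_t\,\dd t$. The next lemma is a form of the classical Green function of a BD process. It plays the role of the matrix inverse in \cite{DNW}.

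\begin{lemma}\label{lem:green}
For $\theta>0$ and nonnegative functions $g,g'$ on $\JJ$,
\[
\langle g',G_\theta g\rangle=\sum_{k\in\JJ}w_k\Big(\sum_{i\le k}\pi_i\phi_ig'_i\Big)\Big(\sum_{j\le k}\pi_j\phi_jg_j\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi} and \eqref{eq:sum}, $L\phi=\theta\phi$ at every $i<J$, and $1/w_k=c_k\phi_k\phi_{k+1}$ for $k<J$. If $J<\infty$, then $\pi_J\phi_J\,(\theta-L)\phi(J)=\theta\phi_JP_J(\theta)=1/w_J$.

Take $n=J$ if $J$ is finite, and any finite $n$ otherwise. Let $v$ be the resolvent of the process killed on leaving $\{0,\ldots,n\}$, applied to $g$. Write $v_i=\phi_iy_i$ for $i\le n$, and set $y_{n+1}=0$. Multiplied by $\pi_i\phi_i$, the equation $(\theta-L)v(i)=g_i$ becomes
\[
\frac{y_i-y_{i+1}}{w_i}-\frac{y_{i-1}-y_i}{w_{i-1}}=\pi_i\phi_ig_i,\qquad 0\le i\le n,
\]
with the second fraction absent when $i=0$. Hence $y_i=\sum_{k=i}^nw_k\sum_{j\le k}\pi_j\phi_jg_j$. Multiply by $\pi_i\phi_ig_i'$ and sum over $i$. If $J=\infty$, let $n\to\infty$ and use monotone convergence.
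\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
In equilibrium, retained jumps into state $j$ occur at rate $\pi_jf_j^*$. Counting ordered pairs of retained jumps gives, in $[0,\infty]$,
\begin{equation}\label{eq:second}
\E_\pi N(t)^2=\lb t+2\int_0^t(t-u)\langle f^*,T_uf\rangle\,\dd u .
\end{equation}
So the left side of \eqref{eq:laplace} equals $\lb+2\langle f^*,G_\theta f\rangle-2\lb^2/\theta$. Apply Lemma \ref{lem:green} to the pairs $(f^*,f)$, $(1,f)$, $(f^*,1)$ and $(1,1)$. The last three give convergent series, with sums $\lb/\theta$, $\lb/\theta$ and $1/\theta$. Expanding the product in \eqref{eq:Dhat} now shows that this series is well defined and that \eqref{eq:laplace} holds.

For the inequalities, suppose first that only finitely many $q_i^\pm$ are nonzero. Choose $v$ with $\nabla^+v(k)=b_k/2$. Then $v$ is eventually constant, $Lv=(f-f^*)/2$, and $\En(v)\le\lb/4$. Put $g=(f+f^*)/2-\lb$. Both $g$ and $Lv$ lie in $L^2(\pi)$ and have mean zero. By self-adjointness and the spectral theorem,
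\[
\langle f^*,T_uf\rangle-\lb^2=\langle g,T_ug\rangle-\langle Lv,T_uLv\rangle
=\lb\int_{(0,\infty)}x\e^{-xu}\,(\alpha_+-\alpha_-)(\dd x).
\]
Here $\alpha_\pm$ are positive measures, and $\alpha_-$ has total mass $\En(v)/\lb\le1/4$. Inserting this into \eqref{eq:second} and \eqref{eq:laplace} gives
\[
\D_\pi(t)=1+2\int\psi(xt)\,(\alpha_+-\alpha_-)(\dd x),\qquad
\widehat\D(2/t)=1+2\int\chi(xt)\,(\alpha_+-\alpha_-)(\dd x),
\]
where $\psi(y)=1-(1-\e^{-y})/y$ and $\chi(y)=y/(y+2)$. Both functions take values in $[0,1]$, so both expressions are at least $1/2$.

Now $\psi(y)-\chi(y)=\chi(y)\,\rho(y)/y^2$, where $\rho(y)=y-2+(y+2)\e^{-y}$. We have $\rho(0)=\rho'(0)=0$ and $\rho''(y)=y\e^{-y}\in[0,1/\e]$. Therefore $0\le\psi-\chi\le\chi/(2\e)$. Put $A_\pm=2\int\chi(xt)\,\alpha_\pm(\dd x)$. Since $A_-\le1/2$,
\[
\big|\D_\pi(t)-\widehat\D(2/t)\big|\le\frac{\max(A_+,A_-)}{2\e}\le\frac{1+A_+-A_-}{2\e}=\frac{\widehat\D(2/t)}{2\e}.
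\]

In general, let $N_n$ count only the retained jumps between states of $\{0,\ldots,n\}$. Then $N_n(t)\uparrow N(t)$, and the counting rates increase to $\lb<\infty$. By monotone convergence, the second moments converge in $[0,\infty]$, and so do their Laplace transforms. Hence the inequalities for $N_n$ pass to $N$.
\end{proof}

\subsection*{A Diffusion Limit for the Critical Case}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Rescaling time does not change $d_k$, so we may assume that $2\lambda=1$. Then $\lb=(q^++q^-)/2$. Put $b=q^+-q^-$ and $\eta=d+b/2$. The process $M$ in \eqref{eq:M} is again a martingale, now with bounded jumps that occur at bounded rates.

\emph{Step 1: weak convergence.} When $Q$ is in state $k$ and $k\to\infty$, the drift of $Q^2$ is
\[
2k(\lambda_k-\mu_k)+\lambda_k+\mu_k=\delta+o(1).
\]
The predictable covariation rates of the pairs $(Q^2,Q^2)$, $(Q^2,M)$ and $(M,M)$ are, respectively,
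\begin{align*}
\lambda_k(2k+1)^2+\mu_k(2k-1)^2&=4k^2+o(k^2),\\
\lambda_k(2k+1)(q_k^++d_k)-\mu_k(2k-1)(q_k^--d_{k-1})&=2\eta k+o(k),\\
\A h(k)&=\lb+d^2+db+o(1).
\end{align*}
Note that $\lb+d^2+db=\eta^2+\lb-b^2/4$ and $\lb-b^2/4>0$. Let $B,B'$ be independent standard Brownian motions, and consider
\[
\dd X=\delta\,\dd u+2\sqrt{X^+}\,\dd B,\qquad
\dd Y=\eta\,\dd B+\sqrt{\lb-b^2/4}\;\dd B',\qquad X(0)=Y(0)=0 .
\]
The coefficients are continuous, and the martingale problem is well posed by the Yamada--Watanabe theorem.

We apply \cite[Theorem 7.4.1]{EK} to $(Q(tu)^2/t,\,M(tu)/\sqrt t)_{u\ge0}$. That theorem gives weak convergence to $(X,Y)$ if two conditions hold up to the exit time from each bounded set. The maximal jumps must tend to zero in $L^2$. Also, the integrated drifts and covariations must differ from those prescribed by the limiting coefficients by amounts that tend to zero in probability, uniformly on compact time intervals.

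Up to such an exit time the jumps are $O(t^{-1/2})$. By the estimates above, the differences on $[0,T]$ are bounded by a constant times $\int_0^T\varepsilon(Q(tu))\,\dd u$, where $\varepsilon$ is bounded and $\varepsilon(k)\to0$. Since $Q$ is not positive recurrent, $p_u(x,i)\to0$ for each $i$. So this integral tends to zero in mean, and the weak convergence follows.

Let $V=\sqrt X$, a Bessel process of dimension $\delta$. As $h(k)/k\to d$, we obtain
\begin{equation}\label{eq:limit}
\frac{W(t)}{\sqrt t}\ \Rightarrow\ Y(1)-dV(1)=\frac b2B(1)+d\big(B(1)-V(1)\big)+\sqrt{\lb-b^2/4}\;B'(1).
\end{equation}

\emph{Step 2: moments.} The Burkholder--Davis--Gundy inequality gives $\E_xM(t)^4=O(t^2)$. The bounds $L(k^2)\le C$ and $L(k^4)\le C(1+k^2)$ give $\E_xQ(t)^4=O(t^2)$. Also $|h(k)|\le Ck$. So $W(t)^2/t$ is uniformly integrable for $t\ge1$, and the first two moments converge in \eqref{eq:limit}. Thus $\E_xN(t)\sim\lb t$ and
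\[
t^{-1}\var_xN(t)\to\lb+d^2\var\big(B(1)-V(1)\big)+db\,\big(1-\E[B(1)V(1)]\big).
\]
To prove \eqref{eq:Dcrit}, it remains to show that
\begin{equation}\label{eq:identify}
\kappa_1=\var\big(B(1)-V(1)\big),\qquad \kappa_2=1-\E[B(1)V(1)].
\end{equation}

\emph{Step 3: the constants.} The variable $V(1)$ has density $g(r)\propto r^{\delta-1}\e^{-r^2/2}$. Let $\ell_n(r)$ be the Laguerre polynomial $L_n^{(a-1)}(r^2/2)$, normalized in $L^2(g)$. These functions form an orthonormal basis, and
\begin{equation}\label{eq:SL}
(g\ell_n')'=-2n\,g\ell_n .
\end{equation}
Put $v_n=\E[V(1)\ell_n(V(1))]$. Rodrigues' formula gives
\[
\int_0^\infty y^{a-1/2}\e^{-y}L_n^{(a-1)}(y)\,\dd y=\Gamma(a+\tfrac12)\frac{(-\frac12)_n}{n!},
\]
and the squared $L^2(g)$ norm of $L_n^{(a-1)}(r^2/2)$ is $(a)_n/n!$. It follows that $2nv_n^2=\omega_n$ for $n\ge1$. In particular, $\var V(1)=\sum_{n\ge1}\omega_n/(2n)$.

For $n\ge1$, the expression $u^n\ell_n(V(u)/\sqrt u)$ is a polynomial in $(u,X(u))$ that vanishes at time $0$. By \eqref{eq:SL} and It\^o's formula it has no drift, and
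\[
\ell_n(V(1))=\int_0^1u^{n-1/2}\,\ell_n'\big(V(u)/\sqrt u\big)\,\dd B(u).
\]
Since $V(u)/\sqrt u$ has the law of $V(1)$, the It\^o isometry gives
\[
\E[B(1)\ell_n(V(1))]=\frac{\E\,\ell_n'(V(1))}{n+\frac12}.
\]
Multiplying \eqref{eq:SL} by $r$ and integrating by parts shows that $\E\,\ell_n'(V(1))=2nv_n$. Therefore
\[
\E[B(1)V(1)]=\sum_{n\ge1}\frac{2nv_n^2}{n+\frac12}=\sum_{n\ge1}\frac{2\omega_n}{2n+1}.
\]
Together with $\sum_n\omega_n=1$, this gives \eqref{eq:identify}.

When $\delta=1$, the process $V$ is reflected Brownian motion and $V-B$ is its local time at $0$. Both $V(1)$ and $V(1)-B(1)$ have the law of $|B(1)|$. So $\kappa_1=\var V(1)=1-2/\pi$. Expanding $\var(B(1)-V(1))$ then gives $\E[B(1)V(1)]=1/2$, so $\kappa_2=1/2$.
\end{proof}

\section{Examples and Illustrations}\label{sec:ex}

We begin with the queue that motivated \cite{DNW}. The other examples show what changes on an infinite state space. Unless stated otherwise, the process starts from a fixed state or in equilibrium.

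\subsection*{A Queueing Model}

\begin{example}\label{ex:reneg}
{\bf BRAVO with reneging.} Consider the M/M/$s$/$K$+M queue with $s\le K\le\infty$, unit service rate and abandonment rate $\gamma>0$, and count service completions. Thus $J=K$, $\lambda_i=\lambda$ for $i<K$, and
\[
\mu_i=\min(i,s)+\gamma(i-s)^+,\qquad q_i^-=\frac{\min(i,s)}{\mu_i}\quad(i\ge1),\qquad q_i^+=0 .
\]
Here $f_i=\min(i,s)$ is nondecreasing, $f_i^*=\lambda_iq_{i+1}^-$ is nonincreasing, and neither is constant. By \eqref{eq:dk} and \eqref{eq:star}, $0<d_k<q_{k+1}^-\le1$ for all $k<K$. So \eqref{eq:crit} holds, and for all parameter values the asymptotic index of dispersion is
\begin{equation}\label{eq:reneg}
\D_K=1-\frac{2\lambda}{\lb}\sum_{k<K}\pi_kd_k(q_{k+1}^--d_k)<1 .
\end{equation}

Now fix $\gamma>0$ and $\beta\in\mathbb R$. Let $s\to\infty$, with $\lambda=s-\beta\sqrt s$ and $(K-s)/\sqrt s\to\eta\in[0,\infty]$. Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Let $g$ be the probability density on $(-\infty,\eta)$ proportional to $\exp\big(-\beta x-\frac12(x^-)^2-\frac\gamma2(x^+)^2\big)$. Put
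\[
m=\int x^-g(x)\,\dd x,\qquad \Delta(x)=\frac1{g(x)}\int_{-\infty}^x(y^--m)\,g(y)\,\dd y .
\]
We claim that
\begin{equation}\label{eq:qed}
\D_K\longrightarrow1-2\int_{-\infty}^\eta\Delta(x)\big(1-\Delta(x)\big)g(x)\,\dd x<1 .
\end{equation}

To see this, write $k=s+x\sqrt s$. Summing $\log(\lambda/\mu_j)$ shows that $\pi_k/\pi_s$ converges to the exponential above, locally uniformly in $x$. Outside a bounded range of $x$, each step away from $s$ multiplies $\pi_k$ by at most $1-s^{-1/2}$. So $\pi_k/\pi_s\le C\e^{-|x|}$ for all large $s$. Dominated convergence now gives, in turn,
\[
\sqrt s\,\pi_k\to g(x),\qquad \lb=s-(m+o(1))\sqrt s,\qquad d_k\to\Delta(x).
\]
Also $q_{k+1}^-\to1$. Since $0<d_k<q_{k+1}^-\le1$, we may pass to the limit in \eqref{eq:reneg}. The function $\Delta$ is continuous, with values in $[0,1]$. It tends to $1$ at $-\infty$ and to $0$ at $\eta$, so the integral in \eqref{eq:qed} is positive. Thus BRAVO persists for every fixed $\gamma>0$.

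At exact balance with an unlimited buffer ($\beta=0$, $\eta=\infty$), the limit has a closed form. Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail. Put $r=\gamma^{-1/2}$ and $C=2/(1+r)$, so that $m=C\varphi(0)$. For $x>0$,
\begin{align*}
g(-x)&=C\varphi(x),& 1-\Delta(-x)&=m\,\overline\Phi(x)/\varphi(x),\\
g(rx)&=C\varphi(x),& \Delta(rx)&=mr\,\overline\Phi(x)/\varphi(x).
\end{align*}
Polar coordinates give $\overline\Phi(x)^2=\pi^{-1}\int_0^{\pi/4}\exp\big(-x^2/(2\sin^2y)\big)\,\dd y$. Hence
\[
\int_0^\infty\frac{\overline\Phi(x)^2}{\varphi(x)}\,\dd x=\int_0^{\pi/4}\tan y\,\dd y=\frac{\log2}2 .
\]
The integral in \eqref{eq:qed} is therefore $C\big(m\varphi(0)(1+r^2)-\frac12m^2(1+r^3)\log2\big)$, and
\[
\D_\infty\longrightarrow1-\frac4\pi\bigg(1-\log2+(3\log2-2)\frac{\sqrt\gamma}{(1+\sqrt\gamma)^2}\bigg).
\]
This limit is unchanged when $\gamma$ is replaced by $1/\gamma$. Its minimum, at $\gamma=1$, is $1-(2-\log2)/\pi\approx0.5840$. As $\gamma\to0$ or $\gamma\to\infty$, it tends to $1-4(1-\log2)/\pi\approx0.6093$, the value for the loss system in \cite{DLN}.
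\end{example}

\subsection*{Infinite State Phenomena}

\begin{example}\label{ex:heavy}
{\bf Cycles with infinite variance.} Let $\lambda_k\equiv1$ and $\pi_k\propto(k+1)^{-\alpha}$, with $\alpha>1$. If only the jumps from $1$ to $0$ are counted, then $\Lambda_k-P_k$ is of order $k^{1-\alpha}$. So \eqref{eq:crit} holds exactly when $\alpha>3$. This count is the renewal process of cycles. By \eqref{eq:spread} and the renewal central limit theorem, the cycles have infinite variance when $\alpha\le3$. If instead all births and deaths are counted, then $\lb=2$, $d_k\equiv1$ and $b_k\equiv0$. Theorem \ref{thm:main} gives the limit $2$ for every $\alpha>1$.
\end{example}

\begin{example}\label{ex:init}
{\bf The initial distribution matters.} Count the departures of an M/M/1 queue with $\lambda<\mu$. Then $d_k\equiv1$ and $b_k\equiv-1$, so $\D_\infty=1$. Up to time $\tau$, departures occur at rate $\mu$. Thus $W(t\wedge\tau)-(\mu-\lambda)(t\wedge\tau)$ has second moment $\mu\,\E_\nu(t\wedge\tau)=o(t)$. The condition in \eqref{eq:init} becomes $\E_\nu(t\wedge\tau)^2=o(t)$, which is equivalent to $t\,\PP_\nu(\tau>t)\to0$. Now $\tau$ is a sum of $Q(0)$ independent busy periods, and these have exponential moments. Hence
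\[
\D_\nu(t)\to1\quad\text{if and only if}\quad k\,\PP_\nu(Q(0)>k)\to0 .
\]
The central limit theorem, in contrast, holds for every $\nu$.
\end{example}

\begin{example}\label{ex:trunc}
{\bf Truncation can fail.} Let $\lambda_k\equiv1$, and let $\pi_k$ be proportional to $2^{-k}$ for even $k$ and to $8^{-k}$ for odd $k$. Count all births. Then $N$ is a Poisson process and $\D_\infty=1$. Now truncate the process at a finite $J$ by setting $\lambda_J=0$, and let $\tilde\pi$ be its stationary distribution. The last term of \eqref{eq:DJ} is
\[
R_{J-1}=\frac{\tilde\pi_J^2(1-\tilde\pi_J)}{\tilde\pi_{J-1}}-\tilde\pi_J ,
\]
which is of order $2^J$ for even $J$. The other terms sum to at least $-1/4$. So the finite state formula tends to infinity along even $J$.
\end{example}

\end{document}
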